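# Optimal quantum learning of coherent states with linear optics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an optimal receiver for the binary classification of unknown coherent states, made only of beam splitters, photon counters and feedback. The two classes are specified by a finite number of copies, and their amplitudes, phases and mode shapes may all be unknown. The receiver uses no local oscillator and estimates no parameter. For equal numbers of copies it attains exactly the minimax error over all collective quantum measurements, for every size of the training set and any number of modes. For the reading of a memory with an uncalibrated source it attains the collective excess risk found by Sentís, Guţă and Adesso. Both facts follow from an exact solution of a more general problem, that of deciding in which of two linear subspaces the amplitude of a light field lies. With only $K$ rounds of feedback the error increases by at most $8/K$, whatever the energy and the number of modes. We also find the exact error of the best local strategy in the limit of many modes. It needs a training set proportional to the number of modes, whereas the error of our receiver does not depend on that number.

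## 1. Introduction

A quantum learning machine classifies a system by comparing it with examples that are themselves quantum [1–4]. It can measure the examples first and act on the record, or it can measure the examples and the new system together. The second option often gives a smaller error. The optimal joint measurement, however, is usually known only as a spectral projector on a large Hilbert space, with no indication of how to build it.

For two *known* coherent states the corresponding problem has a celebrated solution. The minimum error is given by Helstrom's formula [5], and Dolinar's receiver attains it with photon counting and a local oscillator steered by feedback [6,7]. Similar means implement any projective measurement between two known orthogonal states of light [8], although they can fail for three coherent states [9]. These receivers are programmed with a classical description of the hypotheses.

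Sentís, Guţă and Adesso [1] replaced that description by a training set. They considered the discrimination of the vacuum from a state $|\alpha\rangle$ given through $n$ copies, and computed the $1/n$ correction to the error of the optimal collective measurement. It is smaller than that of every strategy based on Gaussian estimation of $\alpha$, at some amplitudes by more than a factor of two. No implementation was given. Linear-optical schemes were already known for the unambiguous version of the task [10]. For minimum error, Zoratti *et al.* [11] obtained the optimum at finite $n$ for the signals $|\pm\alpha\rangle$. They regarded the optimal measurement as requiring highly nonlinear optics, and proposed a suboptimal "agnostic" Dolinar receiver, later improved numerically by reinforcement learning [12]. A related receiver with a transmitted reference is studied in [13].

In this paper we show that no nonlinear optics is needed. The optimal collective measurement can be performed by one receiver that does not depend on the unknown states.

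Our setting is the following. Two classes are described by unknown vectors $\alpha_0,\alpha_1\in\mathbb C^d$, the amplitudes of a pulse in $d$ modes. The machine receives $n_0\ge1$ copies of $|\alpha_0\rangle$, $n_1\ge 1$ copies of $|\alpha_1\rangle$, and a signal $|\alpha_k\rangle$ whose label $k$ it must guess. We write
$$D=\|\alpha_0-\alpha_1\|^2,$$
and denote by $P_k$ the error probability when the label is $k$. The average error is $P_{\rm e}=(P_0+P_1)/2$. The *reading problem* of [1], motivated by the readout of optical memories [14], is the case in which $\alpha_0=0$ is known. We include it by setting $n_0=\infty$ and $n_1=n$.

We ask three questions. (i) What is the least error of a collective measurement at finite $n_0,n_1$? (ii) Can linear optics attain it, and with how much feedback? (iii) How much is lost if the training set and the signal are not allowed to interfere? Section 2 reduces the problem to a test between two subspaces and derives a lower bound. Section 3 constructs a receiver that attains it and computes its excess risk. Section 4 answers the third question for many modes, and Section 5 treats other sources of light. We discuss the results in Section 6 and leave the longer proofs to the Appendices.

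Two earlier ideas are central to the construction. One is the decomposition by total photon number, used for the lower bound in [11]. The other is the Bayesian rule of Brody and Meister [15] and Acín *et al.* [16], which optimally discriminates many copies of two known pure states, one copy at a time. Dolinar's receiver can be viewed as this rule applied to the *time slices* of a known signal [17,18]. We apply it instead to the *photons* of the training set and the signal together, adjusting an interferometer after each click as in adaptive phase estimation [19]. A single photon carries no trace of the unknown intensity or phase, and so the rule can be run without knowing them.

## 2. Collective strategy

We use the shorthand $[\psi]=|\psi\rangle\langle\psi|$. Suppose that two pure states with squared overlap $g$ occur with weights $A$ and $B$. By Helstrom's formula [5], the least weighted error of any measurement is
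$$G(A,B,g)=\tfrac12\Big(A+B-\sqrt{(A+B)^2-4ABg}\Big).\tag{1}$$
For prior probabilities $p_0,p_1$ this equals $h(4p_0p_1g)$, where
$$h(u)=\frac{1-\sqrt{1-u}}2=\sum_{m\ge1}a_mu^m,\qquad a_m=\frac1{4^m\,m}\binom{2m-2}{m-1}>0 .\tag{2}$$
In particular, the least error for known and equiprobable classes is $H(D)=h(e^{-D})$.

Beam splitters concentrate the copies of each class into a single pulse, with no loss of information [1,10]. The input then occupies three ports, and it is the coherent state with amplitude
$$v_k=(\sqrt{n_0}\,\alpha_0,\ \sqrt{n_1}\,\alpha_1,\ \alpha_k)\in\mathbb C^3\otimes\mathbb C^d .$$
Define the unit vectors
$$\nu_0=\frac{(-1,0,\sqrt{n_0})}{\sqrt{n_0+1}},\qquad \nu_1=\frac{(0,-1,\sqrt{n_1})}{\sqrt{n_1+1}} .$$
As the classes vary, $v_k$ ranges over the whole subspace $V_k=\nu_k^\perp\otimes\mathbb C^d$. With $\eta_k=n_k/(n_k+1)$, one finds
$$\langle\nu_0,\nu_1\rangle^2=\eta_0\eta_1,\qquad \operatorname{dist}^2(v_k,V_{1-k})=\eta_{1-k}D .\tag{3}$$
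In the reading problem the first port is absent and $\nu_0$ is the signal port. Equation (3) then holds with $\eta_0=1$.

This leads us to a more general task. Let $V_0\neq V_1$ be *any* two complex subspaces of $\mathbb C^M$ of the same dimension. Given a coherent state whose amplitude $v$ lies in $V_k$, we must decide $k$. The difficulty of an instance is measured by $\operatorname{dist}^2(v,V_{1-k})$. Indeed, the exponential of minus this quantity is the largest squared overlap of the input with a coherent state allowed by the wrong label. Classical classification of normal populations has a similar minimax formulation [20], and quantum tests of nested Gaussian hypotheses are treated in [21].

We use the Jordan bases of the two subspaces, as in [22]. The singular value decomposition gives orthonormal bases $f_{k,1},\dots,f_{k,r}$ of the orthogonal complement of $V_0\cap V_1$ in $V_k$, such that
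$$\langle f_{0,i},f_{1,j}\rangle=c_j\delta_{ij},\qquad c_j=\cos\theta_j\in[0,1).$$
The planes spanned by $f_{0,j}$ and $f_{1,j}$ are mutually orthogonal. If $v\in V_k$ has coordinates $v^{(j)}=\langle f_{k,j},v\rangle$, then
$$\operatorname{dist}^2(v,V_{1-k})=\sum_j|v^{(j)}|^2(1-c_j^2).\tag{4}$$
We set $\gamma=\min_jc_j^2$. In the learning problem there is one plane for each of the $d$ modes, and every $c_j^2$ equals $\gamma=\eta_0\eta_1$.

For a pattern $\mathbf N=(N_1,\dots,N_r)$, let $|\mathbf N,k\rangle$ be the Fock state with $N_j$ photons in the mode $f_{k,j}$. The squared overlap of $|\mathbf N,0\rangle$ and $|\mathbf N,1\rangle$ is
$$\Gamma_{\mathbf N}=\prod_jc_j^{2N_j}.$$
Suppose that, after averaging over some prior, the two hypotheses take the form
$$\sigma_k=\tau\otimes\sum_{\mathbf N}w_k(\mathbf N)\,[\mathbf N,k],$$
where $\tau$ is a state of the remaining modes that does not depend on $k$. Applying (1) to each pattern, we see that every measurement obeys
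$$p_0P_0+p_1P_1\ \ge\ \sum_{\mathbf N}G\big(p_0w_0(\mathbf N),\,p_1w_1(\mathbf N),\,\Gamma_{\mathbf N}\big).\tag{5}$$

Now fix $\Delta>0$ and choose a plane with $c_j^2=\gamma$. Under hypothesis $k$, take $v=\sqrt x\,e^{i\varphi}f_{k,j}$ with $\varphi$ uniform and $x=\Delta/(1-\gamma)$. By (4), the squared distance to $V_{1-k}$ is $\Delta$. The average over $\varphi$ gives the Poisson weights $\mathrm{Poi}(N;x)=e^{-x}x^N/N!$ under both hypotheses. Hence, by (5), every measurement errs on one of these inputs with probability at least
$$\Phi(\Delta,\gamma):=\sum_{N\ge0}\mathrm{Poi}\Big(N;\frac{\Delta}{1-\gamma}\Big)h(\gamma^N)=\sum_{m\ge1}a_m\,e^{-\Delta(1+\gamma+\dots+\gamma^{m-1})}.\tag{6}$$
The second form follows from (2) and the Poisson generating function. It shows that $\Phi$ decreases with $\Delta$. It also shows that $\Phi$ interpolates between $e^{-\Delta}/2$ at $\gamma=0$ and the Helstrom error $H(\Delta)$ as $\gamma\to1$.

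## 3. Linear-optical strategy

To attain (5) when $w_0=w_1$, one must perform the Helstrom measurement for every pattern $\mathbf N$ without being told the pattern. We first describe how to measure one photon.

Consider one plane and drop its index. Choose orthonormal modes $\hat x,\hat y$ in it such that
$$f_k=\cos(\theta/2)\,\hat x+(-1)^k\sin(\theta/2)\,\hat y .$$
Let $p_0,p_1$ be the current probabilities of the hypotheses, and put $z=p_0-p_1$. Define the angle $\psi\in[\theta/2,\ \pi/2-\theta/2]$ by
$$\cot2\psi=z\cot\theta .\tag{7}$$
A beam splitter sends the mode $\cos\psi\,\hat x+\sin\psi\,\hat y$ to detector $0$, and the mode $\sin\psi\,\hat x-\cos\psi\,\hat y$ to detector $1$. A photon in $f_k$ reaches detector $l$ with probability $q_k(l)$, where
$$\sqrt{q_k(0)}=\cos\big(\psi-(-1)^k\theta/2\big),\qquad \sqrt{q_k(1)}=\sin\big(\psi-(-1)^k\theta/2\big).$$
All four amplitudes are nonnegative for $\psi$ in the stated range. Writing $q(l)=p_0q_0(l)+p_1q_1(l)$, we obtain
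$$\sqrt{q_0(l)q_1(l)}=\tfrac12\big[c+(-1)^l\cos2\psi\big],$$
$$q(l)=\tfrac12\big[1+(-1)^l(\cos2\psi\cos\theta+z\sin2\psi\sin\theta)\big].$$
Equation (7) says that $z\sin2\psi\cos\theta=\cos2\psi\sin\theta$, and therefore
$$\sqrt{q_0(l)q_1(l)}=c\,q(l),\qquad l=0,1.\tag{8}$$
Let $b=2\sqrt{p_0p_1}$. Guessing the more probable label has error $h(b^2)$. By (8), Bayes' rule replaces $b$ by $cb$ *whichever detector clicks*. This is the mechanism found in [15,16].

**The receiver.** A fixed interferometer separates the $r$ planes and discards all other modes. The light is then divided into $K$ equal slices, which are measured in turn. In each round the receiver does two things:

1. It sets the beam splitter of each plane according to (7), using the current $p_0,p_1$, and counts the photons at both outputs.
2. It multiplies $p_k$ by $q_k(l)$ for each photon counted, and renormalises.

After the last round it outputs the more probable label, breaking a tie with a fair coin.

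As for Dolinar's receiver, we also allow the continuous-time version, denoted $K=\infty$. There the pulse is spread over a unit time interval and the angles are reset after every click, so the detectors need not resolve photon number.

Every component conserves the number of photons in each plane, and the counts reveal these numbers. The measurement is therefore block diagonal in $\mathbf N$. For any input state $\rho$, coherent or not, whose photons all lie in $V_k$, the error is
$$P_k(\rho)=\sum_{\mathbf N}w_\rho(\mathbf N)\,P_k(\mathbf N).\tag{9}$$
Here $w_\rho$ is the distribution of the pattern, and $P_k(\mathbf N)$ is the error on $|\mathbf N,k\rangle$.

On the input $|\mathbf N,k\rangle$, each photon falls independently into a uniformly random slice, or arrives at a uniformly random time if $K=\infty$. Given the earlier outcomes, it then reaches detector $l$ with probability $q_k(l)$, independently of the other photons in its slice. The allocation of photons to slices has the same law under both hypotheses. Conditionally on $\mathbf N$ and on this allocation, the running values $p_0,p_1$ are thus the true posterior probabilities.

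**Theorem 1.** *Start the receiver from priors $p_0,p_1>0$. For every pair of subspaces as above, every pattern $\mathbf N$ and every $K\in\{1,2,\dots,\infty\}$,*
$$h(4p_0p_1\Gamma_{\mathbf N})\ \le\ p_0P_0(\mathbf N)+p_1P_1(\mathbf N)\ \le\ h(4p_0p_1\Gamma_{\mathbf N})+\frac8K .$$
*If $p_0=p_1$, then $P_0(\mathbf N)=P_1(\mathbf N)$.*

*Proof.* The lower bound is (1). For $K=\infty$ the arrival times are almost surely distinct, so (8) applies to each photon in turn. The final value of $b$ is then $2\sqrt{p_0p_1\Gamma_{\mathbf N}}$, and the error is $h(4p_0p_1\Gamma_{\mathbf N})$. The case of finite $K$ is proved in Appendix A. For the last claim, note that $z\to-z$ sends $\psi$ to $\pi/2-\psi$. This exchanges $q_k(l)$ with $q_{1-k}(1-l)$, so a receiver started at $z=0$ treats the two labels symmetrically. ∎

With equal priors and $K=\infty$, a coherent input $v\in V_k$ has independent Poisson numbers $N_j$ with means $|v^{(j)}|^2$. By (2) and (9), its error is
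$$P_k(v)=\sum_{m\ge1}a_m\exp\Big(-\sum_j|v^{(j)}|^2\,(1-c_j^{2m})\Big).\tag{10}$$
We have $1-c_j^{2m}\ge(1-c_j^2)(1+\gamma+\dots+\gamma^{m-1})$, with equality when $c_j^2=\gamma$. Together with (4), this shows that (10) is at most $\Phi(\operatorname{dist}^2(v,V_{1-k}),\gamma)$. The upper bound matches (6), and we obtain our main result.

**Theorem 2.** *In the following statements, minima are taken over all quantum measurements.*

*(a) For any two distinct subspaces of equal dimension and any $\Delta>0$,*
$$\min\ \max_{k}\ \sup\big\{P_k(v):v\in V_k,\ \operatorname{dist}^2(v,V_{1-k})\ge\Delta\big\}=\Phi(\Delta,\gamma).$$
*The continuous-time receiver started from equal priors attains the minimum for all $\Delta$ simultaneously.*

*(b) In the learning problem this receiver has $P_k=\Phi(\eta_{1-k}D,\ \eta_0\eta_1)$, for all $n_0,n_1,d$ and all $\alpha_0,\alpha_1$.*

*(c) If $n_0=n_1=n$, then for all $d$ and $D>0$,*
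$$\min\ \sup_{\|\alpha_0-\alpha_1\|^2=D}P_{\rm e}=\Phi\left(\frac{nD}{n+1},\ \frac{n^2}{(n+1)^2}\right),\tag{11}$$
*and the receiver attains the minimum for all $D$ simultaneously. The same holds with the constraint $\|\alpha_0-\alpha_1\|^2\ge D$. For unequal priors, the receiver started from those priors is likewise minimax for $p_0P_0+p_1P_1$ at every $D$.*

*With $K$ rounds, each of these errors increases by at most $8/K$.*

*Proof.* Part (a) was shown above. Part (b) follows from (3) and (10), since all the $c_j^2$ are equal. In part (c), the total photon number in the planes has the same Poisson law under both labels. By Theorem 1 and (9), the receiver therefore attains the right-hand side of (5) for these weights. Appendix B shows that this is a lower bound also when the *same* pair $\alpha_0,\alpha_1$ is used under both labels. The version with $\ge D$ follows because $\Phi$ is decreasing. The last statement follows from Theorem 1 and (9). ∎

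For the learning problem the device is very simple. All the planes have the same angle, so the optics acts only on the ports, and the detectors need not resolve the $d$ modes. After the copies have been concentrated, it consists of a fixed three-port interferometer, one variable beam splitter and two counters. With equal priors and $K=\infty$, the setting after $N$ clicks is
$$\cot2\psi=\pm\sqrt{1-\gamma^N}\,\cot\theta ,$$
with the upper sign if the last click was at detector $0$. The output is the label of the detector that clicked last.

### Excess risk

In the reading problem, Theorem 2(b) gives
$$P_{\rm e}=\frac12\sum_{N\ge0}\big[\mathrm{Poi}(N;nD)+\mathrm{Poi}(N;(n+1)D)\big]\,h\Big(\frac{n^N}{(n+1)^N}\Big),\qquad D=\|\alpha\|^2 .$$
The figure of merit in [1] is the excess risk, namely the limit of $n\,[P_{\rm e}-H(D)]$. To cover all cases at once we put $\varepsilon=1/n_0+1/n_1$. The next result is proved in Appendix B.

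**Theorem 3.** *Let $I\subset(0,\infty)$ be a compact interval of positive length. As $\varepsilon\to0$, the continuous-time receiver satisfies, uniformly for $D\in I$ and in $d$,*
$$P_{\rm e}=H(D)+\varepsilon R(D)+O(\varepsilon^2),\qquad R(D)=\frac D2H''(D)=\frac{De^{-D}(2-e^{-D})}{16\,(1-e^{-D})^{3/2}} .\tag{12}$$
*Conversely, every quantum measurement has, for some admissible pair of classes with $D\in I$,*
$$P_{\rm e}-H(D)\ \ge\ \varepsilon\min_IR-O(\varepsilon^2).$$

With $D=|\alpha|^2$, the function $R$ is exactly the collective excess risk $R^{\rm opt}$ of [1]. Our receiver attains it at every $\alpha\ne0$ without a preliminary estimate of $\alpha$, and any number of rounds with $K/n\to\infty$ suffices. The whole collective advantage found in [1] is therefore available with linear optics.

The single-mode reading problem also has an exact Bayesian solution for a flat prior. Integration over $d^2\alpha$ gives $w_0(N)=\pi/n$ and $w_1(N)=\pi/(n+1)$, whose ratio does not depend on $N$. By (5) and Theorem 1, the receiver started from $p_0=(n+1)/(2n+1)$ minimises the finite integral $\int P_{\rm e}\,d^2\alpha$, for every $n$.

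## 4. Estimate & Discriminate strategy

An estimate-and-discriminate (E&D) strategy measures the training set and uses the outcome to choose a measurement on the signal. More generally, we call a strategy *local* if it uses local operations and classical communication between the training set and the signal. The operations on each side may be collective and non-Gaussian, and the communication may go both ways.

For one mode and large $n$, the gap found in [1] between collective and Gaussian E&D strategies is of order $1/n$. For many modes the gap is much larger, because a local strategy has to learn the shape of the pulse.

Take $n_0=n_1=n$ and $d/n\approx\kappa$. Heterodyne detection of the training set estimates $\alpha_0-\alpha_1$ with a squared error close to $2\kappa$. The mode it selects therefore captures only a fraction $D/(D+2\kappa)$ of the squared separation. In Appendix C we show that no local strategy does better.

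**Theorem 4.** *Fix $D>0$, let $n_0=n_1=n$, and let $d\to\infty$ with $d/n\to\kappa\in(0,\infty]$. Then*
$$\inf_{\rm local}\ \sup_{\|\alpha_0-\alpha_1\|^2\ge D}P_{\rm e}\ \longrightarrow\ H\Big(\frac{D^2}{D+2\kappa}\Big).$$
*The limit is attained by an E&D strategy with heterodyne estimation. It is unchanged if all measurements with positive partial transpose are allowed.*

In particular, if $n=o(d)$ then local strategies are asymptotically no better than a random guess. The receiver of Section 3 has the error (11), which is $H(D)+O(1/n)$ for every $d$. Separations that grow with the dimension are known for other tasks [23,24]. Here both sides of the separation are determined exactly, and the winning side uses only laser light and linear optics.

## 5. General sources

Theorem 1 concerns only the modes that the photons occupy, so it applies beyond the learning problem.

**Antipodal signals.** Suppose we have $n$ copies of $|\alpha\rangle$ and the signal is $|\pm\alpha\rangle$. The subspaces are the lines through $(\sqrt n,\pm1)$, so $c=(n-1)/(n+1)$. The receiver has error
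$$\sum_{N\ge0}\mathrm{Poi}\big(N;(n+1)|\alpha|^2\big)\,h(c^{2N}).$$
By (5), this is optimal for every phase-invariant prior, even one with known $|\alpha|$. It is the bound considered in Section III B of [11], which is thus attained for every $n$.

**Arbitrary photon statistics.** Let a single-mode source emit any state with a uniformly random phase, and let one of two passive circuits send it into the mode $f_0$ or $f_1$. Then $w_0=w_1$, so by (5) and (9) the receiver attains the Helstrom bound without knowing the source. The source may be thermal, squeezed or in a number state. For thermal light in one temporal mode, this realises the optimal decision between two positions of a point source, a problem analysed by Helstrom [25]. Equal loss on all ports only changes the common weights, so the receiver remains optimal for the attenuated light without retuning.

**More than two classes.** Take $L$ unknown classes with $n$ copies each and pairwise squared distances at least $D$, and put $\eta=n/(n+1)$. Define a mode $\nu_k$ for each class as in Section 2. Following the sequential nulling of [26], monitor the first of these modes in continuous time and move to the next after each click. Stop moving at the last mode, and output the index reached when the pulse ends.

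The correct mode is dark, and every wrong one clicks at a rate of at least $\eta D$. The error is therefore at most $e^{-\eta D}\sum_{i=0}^{L-2}(\eta D)^i/i!$. Conversely, fix $L-2$ of the classes far away from the other two. Theorem 2(a) then shows that the worst conditional error of any measurement is at least $\Phi(\eta D,\eta^2)\ge e^{-\eta D}/4$. So, for any fixed $L$ and $n$, linear optics attains the optimal error exponent as $D\to\infty$.

## 6. Discussion

We have shown that the optimal collective classifier for two unknown coherent states is a passive interferometer with photon counting and feedback. Dolinar's receiver adjusts its setting according to the elapsed time, which requires knowing the intensity. Ours adjusts it according to the number of photons seen, and this removes the need for calibration.

The result also identifies the resource behind the collective advantage in [1]. Conditioned on the counting record, the light in the receiver is at all times a product of coherent states, so no entanglement is ever created. The advantage comes from letting the training set interfere with the signal before either is measured. Theorem 4 shows that for many modes classical communication cannot replace this interference.

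Our results have some limits. For $n_0\ne n_1$, exact optimality holds in the sense of Theorem 2(a), and for the flat prior in the single-mode reading problem. For the average error at a common separation $D$, we have proved optimality to first order in $\varepsilon$. We have assumed perfect interference and no background light, and with independent thermal noise the states of fixed photon number become mixed. Finally, the receiver consumes its training set. It would be useful to know how many memory cells one training set can read by linear optics while retaining the excess risk (12).

## Appendix A. Error with finitely many rounds

We prove the upper bound of Theorem 1 for finite $K$. The case $K=1$ is trivial, so let $K\ge2$. Label the photons by $i$, and let $c_i$ be the overlap of the plane that contains photon $i$.

If there are no photons, the receiver guesses from the priors and the bound holds. If some $c_i=0$, then by (8) that photon reveals the label and the error vanishes. In the remaining cases, put
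$$s_i=1-c_i^2,\qquad \tau_i=\frac{s_i}{1-s_i},\qquad S=\sum_is_i>0,\qquad \Gamma=\prod_i(1-s_i).$$
We first condition on the allocation of photons to rounds. Expectations are taken over the label $Y\in\{0,1\}$, drawn from the priors, and over the outcomes.

**One round.** Suppose a round starts from the value $b$, contains the set $J$ of photons, and ends with the value $b'$. We claim that
$$\mathbb E\,b'=b\prod_{i\in J}c_i,\qquad \mathbb E\,b'^2\le\frac{b^2}{1+T},\qquad T=\sum_{i\in J}\tau_i .\tag{A.1}$$
This is clear if $b=0$, so let $b>0$. Let $X_i\in\{0,1\}$ be the detector reached by photon $i$. Given $Y$, these variables are independent, and the posterior depends on them only through the counts. By Bayes' rule and (8),
$$\mathbb E\,b'=b\prod_{i\in J}\sum_l\sqrt{q_0^{(i)}(l)\,q_1^{(i)}(l)}=b\prod_{i\in J}c_i .$$

For the second claim, note that $\operatorname{Var}Y=b^2/4$. Moreover, $\mathbb E\,b'^2/4$ is the least mean square error in predicting $Y$ from the $X_i$.

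By (8), the least error using a single $X_i$ is $c_i^2\operatorname{Var}Y<\operatorname{Var}Y$. So the law of $X_i$ depends on $Y$, and an affine rescaling of $X_i$ has the form $\tilde X_i=Y+\xi_i$ with $\mathbb E[\xi_i|Y]=0$. Since $X_i$ takes two values, the best predictor based on it is affine. Its error is
$$\operatorname{Var}Y\cdot\frac{\mathbb E\xi_i^2}{\operatorname{Var}Y+\mathbb E\xi_i^2}.$$
Equating this with $c_i^2\operatorname{Var}Y$ gives $\mathbb E\xi_i^2=\operatorname{Var}Y/\tau_i$.

The $\xi_i$ are uncorrelated with one another and with $Y$. The predictor $(\mathbb EY+\sum_{i\in J}\tau_i\tilde X_i)/(1+T)$ therefore has mean square error
$$\frac{\operatorname{Var}Y+\sum_{i\in J}\tau_i^2\,\mathbb E\xi_i^2}{(1+T)^2}=\frac{\operatorname{Var}Y}{1+T}.$$
This proves (A.1).

**All rounds.** Let $b_0\le1$ and $b_K$ be the initial and final values of $b$. Let $T_t$ be the value of $T$ in round $t$, and put $A=\prod_t(1+T_t)^{-1}$. Iterating (A.1) gives
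$$\mathbb E\,b_K=\beta:=b_0\sqrt\Gamma,\qquad \operatorname{Var}b_K\le b_0^2(A-\Gamma).$$
Mark each photon $i$ independently with probability $s_i$. Round $t$ has at most one mark with probability $(1+T_t)\prod(1-s_i)$, where the product runs over its photons. Hence $\Gamma/A$ is the probability that no round has two marks. A union bound yields
$$\operatorname{Var}b_K\le A\sum_{\substack{i<j\\ \text{in the same round}}}s_is_j .\tag{A.2}$$

Next put $Z=\sqrt{1-b_K^2}$ and $\zeta=\sqrt{1-\beta^2}$. The excess error is $\mathbb E\,h(b_K^2)-h(\beta^2)=(\zeta-\mathbb EZ)/2$. Since $(b_K,Z)$ and $(\beta,\zeta)$ are unit vectors and $\mathbb E\,b_K=\beta$,
$$2\zeta(\zeta-\mathbb EZ)=\mathbb E\big[(b_K-\beta)^2+(Z-\zeta)^2\big].$$
We also have $|Z-\zeta|=|b_K^2-\beta^2|/(Z+\zeta)\le2|b_K-\beta|/\zeta$, and $\zeta^2\ge1-\Gamma\ge S/(1+S)$. It follows that
$$\mathbb E\,h(b_K^2)-h(\beta^2)\le\frac{5\operatorname{Var}b_K}{4\zeta^3}\le\frac54\Big(\frac{1+S}{S}\Big)^{3/2}\operatorname{Var}b_K .\tag{A.3}$$

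**Average over the allocation.** A given pair of photons shares a round with probability $1/K$, and $\sum_{i<j}s_is_j\le S^2/2$.

If $S\le4$, we use $A\le1/(1+S)$, which holds because $\tau_i\ge s_i$. By (A.2) and (A.3), the mean excess error is at most $\frac5{8K}\sqrt{S(1+S)}<3/K$.

If $S>4$, fix a pair $i<j$. The other photons have total weight $\tilde S=S-s_i-s_j\ge S-2$. Divide the rounds into two groups containing fractions $q=\lfloor K/2\rfloor/K\in[\frac13,\frac12]$ and $1-q$ of them. Let $S'$ and $S''$ be the weights of the other photons in the two groups. These are independent of the rounds of $i$ and $j$, and
$$A\le\frac1{(1+S')(1+S'')}=\frac1{2+\tilde S}\Big(\frac1{1+S'}+\frac1{1+S''}\Big).$$
Using $1-u^s\ge s(1-u)$ for $u,s\in[0,1]$, we get
$$\mathbb E\,\frac1{1+S'}=\int_0^1\prod_{m\ne i,j}\big[1-q(1-u^{s_m})\big]\,du\le\int_0^1e^{-q\tilde S(1-u)}du\le\frac1{q\tilde S}.$$
The same bound holds for $S''$ with $1-q$ in place of $q$. So, given that $i$ and $j$ share a round, the mean of $A$ is at most
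$$\frac{9}{2S(S-2)}\le\frac9{S^2}.$$
The mean of (A.2) is then at most $9/(2K)$. By (A.3), the mean excess error is at most $(5/4)^{5/2}\cdot9/(2K)<8/K$. ∎

## Appendix B. Averaged states and excess risk

**A lower bound with a common prior.** Fix a measurement for the learning problem. Let $\bar P(D)$ be the supremum of $p_0P_0+p_1P_1$ over the admissible pairs at squared distance $D$. For any probability distribution $\Pi$ with bounded support in $(0,\infty)$, we claim that
$$\int\bar P\,d\Pi\ \ge\ \sum_{N\ge0}G\big(p_0w_0(N),\,p_1w_1(N),\,\gamma^N\big),\tag{B.1}$$
where
$$w_k(N)=\int\mathrm{Poi}\Big(N;\frac{\eta_{1-k}D}{1-\gamma}\Big)\,\Pi(dD).$$

To prove this, put both classes in the first of the $d$ modes. Take $\delta=\alpha_0-\alpha_1=\sqrt D\,e^{i\varphi}$, with $D$ drawn from $\Pi$ and $\varphi$ uniform. In the reading problem $\alpha_0=0$, the averaged states have the form required in (5), and we are done.

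Otherwise, draw $\alpha_0$ independently from a centred complex Gaussian of variance $\mu^2$. The vector $v_k$ equals $(\sqrt{n_0},\sqrt{n_1},1)\,\alpha_0$ plus a term linear in $\delta$, and the first summand lies in $V_0\cap V_1$. The coordinate of $v_k$ along $f_k$ is therefore a fixed multiple of $\delta$. By (3) and (4), its squared modulus is $\eta_{1-k}D/(1-\gamma)$.

The coordinate of $v_k$ in $V_0\cap V_1$ is $\sqrt{n_0+n_1+1}\,\alpha_0$ plus a bounded shift. As $\mu\to\infty$, removing the shift changes its conditional law, given $\delta$, by $o(1)$ in total variation, uniformly in $\delta$. The averaged states are thus within $o(1)$ in trace norm of states of the form required in (5). Letting $\mu\to\infty$ proves (B.1).

For $n_0=n_1$ and a point mass $\Pi$ we have $w_0=w_1$. This gives the lower bound in Theorem 2(c).

**Expansion of the receiver's error.** Put $\ell=\ln(1/\gamma)=\varepsilon+O(\varepsilon^2)$. By (6), $P_k=\mathbb E\,H(X)$, where $X=\ell N$ and $N$ is Poisson with mean $\eta_{1-k}D/(1-\gamma)$. Uniformly for $D\in I$,
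$$\mathbb EX=D\Big(1+\frac\varepsilon2-\frac1{n_{1-k}}\Big)+O(\varepsilon^2),\qquad \operatorname{Var}X=\ell\,\mathbb EX=\varepsilon D+O(\varepsilon^2).$$
The third and fourth central moments of $X$ are $O(\varepsilon^2)$.

The function $H$ is bounded on $[0,\infty)$ and smooth on $(0,\infty)$. It therefore differs from its cubic Taylor polynomial at $\mathbb EX$ by at most $C_I|X-\mathbb EX|^4$, for all $X\ge0$. Hence
$$P_k=H(D)+\Big(\frac\varepsilon2-\frac1{n_{1-k}}\Big)DH'(D)+\frac{\varepsilon D}2H''(D)+O(\varepsilon^2).$$
The terms with $H'$ cancel in the average over $k$, and (12) follows.

**Converse in Theorem 3.** Write $I=[D_1,D_2]$. Choose $\Pi$ supported in $I$, with a density $\varpi$ such that $\sqrt\varpi$ is continuously differentiable on $\mathbb R$. Put $\bar w=(w_0+w_1)/2$. The receiver's error averaged over $\Pi$ is $\sum_N\bar w(N)\,h(\gamma^N)$.

For $g<1$, formula (1) and the concavity of the square root give
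$$G\Big(\frac{w_0}2,\frac{w_1}2,g\Big)=\frac12\Big(\bar w-\sqrt{\bar w^2(1-g)+g\,(w_0-w_1)^2/4}\Big)\ge\bar w\,h(g)-\frac{(\sqrt{w_0}-\sqrt{w_1})^2}{4\sqrt{1-g}} .\tag{B.2}$$
Here we used $(w_0-w_1)^2\le4\bar w(\sqrt{w_0}-\sqrt{w_1})^2$.

Let $N_*=D_1/[4(1-\gamma)]$, which is at least $D_1/(4\varepsilon)$. All the Poisson means are at least $2N_*$. By the Chernoff bound, the terms with $N<N_*$ have total weight at most $e^{-N_*/4}=O(\varepsilon^2)$, and we drop them. For $N\ge N_*$ we have $\gamma^N\le e^{-D_1/4}$, so the denominator in (B.2) is bounded away from zero.

Finally, $w_0$ and $w_1$ are the images, under one Markov kernel, of the densities $\varpi_k(t)=\varpi(t/\eta_{1-k})/\eta_{1-k}$. The Hellinger distance cannot increase under a Markov kernel, and $\eta_k=1-O(\varepsilon)$. Therefore
$$\sum_N\big(\sqrt{w_0(N)}-\sqrt{w_1(N)}\big)^2\le\int\big(\sqrt{\varpi_0}-\sqrt{\varpi_1}\big)^2dt=O(\varepsilon^2).$$
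Combining this with (B.1), (B.2) and (12), we find that every measurement satisfies
$$\int(\bar P-H)\,d\Pi\ \ge\ \varepsilon\int R\,d\Pi-O(\varepsilon^2).$$
This implies the converse. ∎

## Appendix C. Error of local strategies

**Lower bound.** The elements of a local measurement remain positive when the signal is transposed in the Fock basis. As in [27], we use only this property.

Fix $D'>D$ and take $\alpha_0=-\alpha_1=\alpha$. Let the $d$ components of $\alpha$ be independent centred complex Gaussians of variance $\mu=D'/(4d)$. By the law of large numbers, $\|\alpha_0-\alpha_1\|^2\ge D$ with probability tending to one. It therefore suffices to bound the error averaged over this prior.

A unitary on the training set alone turns it into $|\sqrt m\,\alpha\rangle$ and vacuum modes, where $m=2n$. Transposition conjugates the amplitude of the signal. The average error is thus at least the Helstrom error for $\omega_+^{\otimes d}$ and $\omega_-^{\otimes d}$, where
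$$\omega_\pm=\int\frac{e^{-|u|^2/\mu}}{\pi\mu}\,[\sqrt m\,u]\otimes[\pm\bar u]\,d^2u .$$

Let $\hat a,\hat b$ be the annihilation operators of the two modes, and put
$$s=\frac{\mu}{1+(m+1)\mu},\qquad \lambda=\sqrt m\,s .$$
We write the projectors in normal order and use the Gaussian integral $\int e^{-|u|^2/s+uA+\bar uB}\,d^2u=\pi s\,e^{sAB}$, with the symbols $A=\sqrt m\,\hat a^\dagger\pm\hat b$ and $B=\sqrt m\,\hat a\pm\hat b^\dagger$. This gives
$$\omega_\pm=X_\pm X_\pm^\dagger,\qquad X_\pm=\sqrt{s/\mu}\;e^{\pm\lambda\hat a^\dagger\hat b^\dagger}\,(ms)^{\hat a^\dagger\hat a/2}\,s^{\hat b^\dagger\hat b/2}.$$
The root fidelity of $\omega_+$ and $\omega_-$ is at least $|\operatorname{tr}X_+^\dagger X_-|$. In the Fock basis,
$$\operatorname{tr}X_+^\dagger X_-=\frac s\mu\sum_{i,j,l\ge0}(-\lambda^2)^i\binom{j+i}{i}\binom{l+i}{i}(ms)^js^l=\frac{s/\mu}{(1-ms)(1-s)+\lambda^2}=\frac{1-t}{1+t},$$
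where
$$t=\frac{\lambda^2}{(1-ms)(1-s)}=\frac{m\mu^2}{(1+\mu)(1+m\mu)} .$$
The series converges absolutely because $t<1$. In the last step we used $s/\mu=(1-ms)(1-s)-\lambda^2$.

Two equiprobable states with squared root fidelity $F$ cannot be discriminated with error below $h(F)$ [28]. Hence the average error is at least
$$h\left(\Big(\frac{1-t}{1+t}\Big)^{2d}\right).$$
In the limit of Theorem 4 we have $t\le\mu\to0$ and $m\mu\to D'/(2\kappa)$, so that $4dt\to D'^2/(D'+2\kappa)$. The bound tends to $H\big(D'^2/(D'+2\kappa)\big)$. Letting $D'$ decrease to $D$ completes this part.

**Upper bound.** For $\kappa=\infty$ a random guess suffices, so let $\kappa<\infty$. Split the copies of each class into groups of sizes $n''=\lceil\sqrt n\rceil$ and $n'=n-n''$. Put $\delta=\alpha_0-\alpha_1$.

Heterodyne detection of the larger groups gives the estimate $\delta+g$, where $g$ is a centred complex Gaussian of variance $2/n'$ in each mode. Let $u$ be the unit vector along $\delta+g$, and decompose $g=\xi\,\delta/\|\delta\|+g_\perp$ with $g_\perp\perp\delta$. The laws of $\xi$ and $\|g_\perp\|$ do not depend on the classes. In probability, $\xi\to0$ and $\|g_\perp\|^2\to2\kappa$. With $\Lambda=\big|\|\delta\|+\xi\big|\ge\sqrt D-|\xi|$, we obtain
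$$|\langle u,\delta\rangle|^2=\|\delta\|^2\,\frac{\Lambda^2}{\Lambda^2+\|g_\perp\|^2}\ \ge\ \frac{D^2}{D+2\kappa}-o(1)$$
in probability, uniformly over $\|\delta\|^2\ge D$.

Next, heterodyne the mode $u$ of the smaller groups. This gives estimates $\beta_k$ of $\langle u,\alpha_k\rangle$ with mean square error $1/n''$. On the mode $u$ of the signal, perform the Helstrom measurement for $|\beta_0\rangle$ and $|\beta_1\rangle$.

The trace distance between two coherent states is at most the distance between their amplitudes. We use this once to replace the true states by the estimated ones, and once to return to the true states. The error is then at most
$$\mathbb E\,H\big(|\langle u,\delta\rangle|^2\big)+\frac2{\sqrt{n''}} .$$
Since $H$ is bounded, continuous and decreasing, the upper bound of Theorem 4 follows. ∎

## References

1. G. Sentís, M. Guţă and G. Adesso, Quantum learning of coherent states, *EPJ Quantum Technol.* **2**, 17 (2015); arXiv:1410.8700.
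2. J. A. Bergou and M. Hillery, *Phys. Rev. Lett.* **94**, 160501 (2005).
3. M. Guţă and W. Kotłowski, *New J. Phys.* **12**, 123032 (2010).
4. G. Sentís, J. Calsamiglia, R. Muñoz-Tapia and E. Bagan, *Sci. Rep.* **2**, 708 (2012).
5. C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).
6. S. J. Dolinar, *MIT Res. Lab. Electron. Quart. Prog. Rep.* **111**, 115 (1973).
7. R. L. Cook, P. J. Martin and J. M. Geremia, *Nature* **446**, 774 (2007).
8. M. Takeoka, M. Sasaki and N. Lütkenhaus, *Phys. Rev. Lett.* **97**, 040502 (2006).
9. K. Nakahira, K. Kato and T. S. Usuda, *Phys. Rev. A* **97**, 022320 (2018).
10. M. Sedlák, M. Ziman, O. Přibyla, V. Bužek and M. Hillery, *Phys. Rev. A* **76**, 022326 (2007).
11. F. Zoratti, N. Dalla Pozza, M. Fanizza and V. Giovannetti, An agnostic-Dolinar receiver for coherent states classification, arXiv:2106.11909.
12. F. Belliardo, F. Zoratti, F. Marquardt and V. Giovannetti, Model-aware reinforcement learning for high-performance Bayesian experimental design in quantum metrology, arXiv:2312.16985.
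13. E. Bai *et al.*, Transmitted-local-oscillator-assisted quantum receiver for binary coherent states under phase diffusion, arXiv:2612.01825.
14. S. Pirandola, *Phys. Rev. Lett.* **106**, 090504 (2011).
15. D. Brody and B. Meister, *Phys. Rev. Lett.* **76**, 1 (1996).
16. A. Acín, E. Bagan, M. Baig, Ll. Masanes and R. Muñoz-Tapia, *Phys. Rev. A* **71**, 032338 (2005).
17. A. Assalini, N. Dalla Pozza and G. Pierobon, Revisiting the Dolinar receiver through multiple-copy state discrimination theory, arXiv:1107.5452.
18. I. Katz, A. Samorodnitsky and Y. Kochman, Optimal discrimination between two pure states and Dolinar-type coherent-state detection, arXiv:2311.02366.
19. D. W. Berry and H. M. Wiseman, *Phys. Rev. Lett.* **85**, 5098 (2000).
20. S. Das Gupta, *Ann. Math. Statist.* **36**, 1174 (1965).
21. W. Kumagai and M. Hayashi, *Commun. Math. Phys.* **318**, 535 (2013).
22. J. A. Bergou, E. Feldman and M. Hillery, *Phys. Rev. A* **73**, 032107 (2006).
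23. Z. Li, E. Theil, A. W. Harrow and I. Chuang, An exponential sample-complexity advantage for coherent quantum inference, arXiv:2605.21457.
24. Z. An, Exponential advantage of quantum over classical references in leakage detection, arXiv:2609.36541.
25. C. W. Helstrom, *IEEE Trans. Inf. Theory* **19**, 389 (1973).
26. R. Nair, S. Guha and S.-H. Tan, *Phys. Rev. A* **89**, 032318 (2014).
27. D. P. DiVincenzo, D. W. Leung and B. M. Terhal, *IEEE Trans. Inf. Theory* **48**, 580 (2002).
28. C. A. Fuchs and J. van de Graaf, *IEEE Trans. Inf. Theory* **45**, 1216 (1999).
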